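\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage{hyperref}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newtheorem{theorem}{Theorem}

\title{Proving the Crowding-Out Effect of Investment Herding for Deterministic Decisions: A Factorization Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A household that imitates another household's portfolio accepts a worse balance of risk and return, and it may consume less as a result. Wang and Zhao quantified this crowding-out effect in a two-household model with exponential utilities, which they solved by the variational method. We give a short, self-contained proof of their solution that uses no variations. After consumption is shifted by a suitable constant, the utility factors into an investment term and a consumption term, and the inequality $\e^y\geqslant1+y$ determines both decisions. As in the original derivation, decisions are deterministic functions of time and no sign constraint is enforced. The result applies to positive consumption whenever the stated solution is positive. The proof also shows that the implicit equations for the optimum have exactly one solution, and that the crowding-out formula holds for every deterministic investment decision. We correct one term in the printed consumption constants, which does not affect the crowding-out formula.
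\end{abstract}

\noindent\textbf{Key Words:} Consumption, Crowding-out effect, Exponential utility, Factorization, Investment herding

\section{Introduction}
\label{sec:introduction}
A household divides its fund between \textit{investment}, which provides for the future, and \textit{consumption}, which serves the present. Under \textit{investment herding}, its portfolio is drawn toward the portfolios of others \cite{scharfstein}. Since their attitudes to risk may differ from its own, imitation has a cost. The resulting fall in consumption is called the \textit{crowding-out effect}.

The Merton problem \cite{merton} is the standard setting in which to measure such a cost. The work in \cite{wz24} adds a quadratic penalty for deviating from a leader's portfolio, and solves the problem without consumption by the variational method. The studies of mutual influence in \cite{wzmutual} and of regulation in \cite{wz26} build on that derivation. In \cite{wz25}, Wang and Zhao include consumption. Their main result, \cite[Theorem~2]{wz25}, gives the following household's optimal decisions, and their other two theorems follow from it. Its proof computes the first and second variations in both decisions, refers to \cite{wz24} for the investment formula, and finds the consumption level by eliminating an implicit parameter. We know of no other proof.

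In this work, we replace these steps with one change of variable, under which the utility becomes a product. A one-line inequality then gives the best consumption for any investment decision, which is already the crowding-out formula. The same inequality reduces the investment problem to minimizing a quadratic at each time. Thus we need neither the two variations, nor a sufficiency criterion, nor the elimination. We also prove that the implicit parameter exists and is unique, which \cite{wz25} does not address. We work with deterministic decisions of unrestricted sign, as the derivation in \cite{wz25} does, and we correct a term $-rT$ in its consumption constants to $-rT/\alpha_i$. Section~\ref{sec:scope} explains these points.

Several ingredients come from earlier work. The Gaussian formula for the fund utility, the form of the optimal portfolio as a weighted mean, and a monotone scalar equation for the implicit parameter all appear in \cite{wz24} for the problem without consumption. That a constant shift rescales an exponential utility is classical \cite{pratt}, as is verifying an optimum by a tangent line. The work in \cite{kp} solves investment and consumption problems with power utility by bounding the objective with H\"older's inequality and attaining the bound. Our contribution is the factorization \eqref{eq:factor} and the proof built on it.

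Section~\ref{sec:problem} recalls the model, and Section~\ref{sec:solution} proves the main theorem. Section~\ref{sec:crowding} deduces the crowding-out effect, and Section~\ref{sec:conclusion} gives a summary.

\section{Problem Definition}
\label{sec:problem}
We use the model of \cite{wz25}, with the notation in Table~\ref{tab:notation}. A following household $\mathsf{H}_1$ and a leading household $\mathsf{H}_2$ act over $\T=[0,T]$, where $T>0$. Household $\mathsf{H}_i$ holds the amount $I_i(t)$ in a risky asset and consumes at the rate $C_i(t)$. Its fund satisfies
\begin{equation}
\dif X_i(t)=[rX_i(t)+vI_i(t)-C_i(t)]\dif t+\sigma I_i(t)\dif B(t),\qquad X_i(0)=x_i,
\label{eq:fund}
\end{equation}
where $B$ is a standard Brownian motion. The \textit{admissible decisions} are the deterministic real functions $I_i\in L^2(\T)$ and $C_i\in L^1(\T)$. Functions that agree almost everywhere are identified. If $r=0$, quotients with denominator $r$ stand for their limits.

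\begin{table}[ht]
\centering
\caption{Notations}
\label{tab:notation}
\begin{tabular}{c|l}
\toprule
\textbf{Notation} & \textbf{Meaning}\\
\midrule
$r,v\in\mathbb{R}$ & Interest rate and excess return rate\\
$\sigma>0$ & Volatility\\
$\rho>0$, $\theta\geqslant0$ & Decay coefficient and herd coefficient\\
$\alpha_i,\beta_i>0$ & Risk aversion and diminishing marginal coefficients of $\mathsf{H}_i$\\
$\gamma_i>0$, $x_i\in\mathbb{R}$ & Consumption weight and initial fund of $\mathsf{H}_i$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Leading Household's Problem}
The utility that $\mathsf{H}_i$ draws from its terminal fund and its consumption is
\begin{equation}
\bar J_i(I_i,C_i)=-\frac{1}{\alpha_i}\E\,\e^{-\alpha_iX_i(T)}-\frac{\gamma_i}{\beta_i}\int_\T\e^{-\rho rt-\beta_iC_i(t)}\dif t\in[-\infty,0).
\label{eq:utility}
\end{equation}
The leading household maximizes $\bar J_2$ over the admissible decisions.

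\subsection{The Following Household's Problem}
Given the leader's optimal investment decision $\bar I_2$, the following household maximizes
\begin{equation}
J(I_1,C_1)=\bar J_1(I_1,C_1)-\theta D(I_1),\qquad
D(I_1)=\frac12\int_\T\e^{\rho r(T-t)}[I_1(t)-\bar I_2(t)]^2\dif t,
\label{eq:objective}
\end{equation}
over the admissible decisions. The term $D$ is called the \textit{average deviation}.

\section{The Optimal Investment and Consumption Decisions}
\label{sec:solution}

\subsection{The Two Households' Rational Decisions}
For $i\in\{1,2\}$, define the \textit{rational decisions}
\begin{equation}
\bar I_i(t)=\frac{v}{\alpha_i\sigma^2}\e^{r(t-T)},\qquad
\bar C_i(t)=\frac{1-\rho}{\beta_i}rt+\bar k_i,
\label{eq:rational}
\end{equation}
where, with $A_i=\beta_i/\alpha_i+(\e^{rT}-1)/r>0$,
\begin{equation}
\bar k_i=\frac{1}{A_i}\left[x_i\e^{rT}+\frac{\ln\gamma_i-rT}{\alpha_i}+\frac{v^2T}{2\alpha_i\sigma^2}+\frac{(\rho-1)(\e^{rT}-rT-1)}{\beta_ir}\right].
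\label{eq:kbar}
\end{equation}

\begin{theorem}\label{thm:leader}
For $i\in\{1,2\}$, the pair $(\bar I_i,\bar C_i)$ is the unique maximizer of $\bar J_i$ over deterministic decisions in $L^2(\T)\times L^1(\T)$.
\end{theorem}

\begin{proof}
Take $\theta=0$ in Theorem~\ref{thm:follower}, and exchange the indices for $i=2$. The proof of that theorem uses the formulas \eqref{eq:rational} but not their optimality.
\end{proof}

\subsection{The Following Household's Optimal Decisions}

\begin{theorem}\label{thm:follower}
For every $\theta\geqslant0$, the system
\begin{align}
I_1^*(t)&=\frac{\eta\alpha_2\sigma^2\e^{(2-\rho)r(T-t)}+\theta}{\eta\alpha_1\sigma^2\e^{(2-\rho)r(T-t)}+\theta}\,\bar I_2(t),
\label{eq:Istar}\\
C_1^*(t)&=\frac{1-\rho}{\beta_1}rt+k_1^*,\qquad
k_1^*=\bar k_1-\frac{\alpha_1\sigma^2}{2A_1}\int_\T\e^{2r(T-t)}[I_1^*(t)-\bar I_1(t)]^2\dif t,
\label{eq:Cstar}\\
\eta&=\exp\bigg\{-\alpha_1x_1\e^{rT}-\alpha_1\int_\T\e^{r(T-t)}[vI_1^*(t)-C_1^*(t)]\dif t\notag\\
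&\hspace{4.5em}+\frac{\alpha_1^2\sigma^2}{2}\int_\T\e^{2r(T-t)}I_1^*(t)^2\dif t\bigg\}
\label{eq:eta}
\end{align}
has exactly one solution. The pair $(I_1^*,C_1^*)$ is the unique maximizer of $J$ over deterministic decisions in $L^2(\T)\times L^1(\T)$.
\end{theorem}

\begin{proof}
Drop the index $1$ from $\alpha,\beta,\gamma,x,A,X$, write $\int$ for integration over $\T$, and set
\begin{equation}
w(t)=\e^{r(T-t)},\qquad
\bar\eta=\gamma\e^{-rT-\beta\bar k_1},\qquad
c(I)=\frac{\alpha\sigma^2}{2A}\int w^2(I-\bar I_1)^2.
\label{eq:c}
\end{equation}
Since $\int w=A-\beta/\alpha$ and $\int rt\,w=(\e^{rT}-rT-1)/r$, the definition of $\bar C_1$ says that
\begin{equation}
\gamma\e^{-\rho rt-\beta\bar C_1}=\bar\eta w,\qquad
\int w\bar C_1=x\e^{rT}+\frac{v^2T}{2\alpha\sigma^2}+\frac{\ln\bar\eta}{\alpha}.
\label{eq:base}
\end{equation}

\medskip\noindent\textbf{Factorization:}\quad
Given admissible decisions $(I,C)$, define $u\in L^1(\T)$ by
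\[
C=\bar C_1-c(I)+u.
\]
By \eqref{eq:fund}, $X(T)=x\e^{rT}+\int w(vI-C)+\sigma\int wI\,\dif B$ is Gaussian with variance $\sigma^2\int w^2I^2$. Hence
\begin{align}
\ln\E\,\e^{-\alpha X(T)}
&=-\alpha x\e^{rT}-\alpha\int w(vI-C)+\frac{\alpha^2\sigma^2}{2}\int w^2I^2\notag\\
&=-\alpha x\e^{rT}-\frac{v^2T}{2\sigma^2}+\alpha Ac(I)+\alpha\int wC\notag\\
&=\ln\bar\eta+\beta c(I)+\alpha\int wu.
\label{eq:gauss}
\end{align}
The second line completes the square, using $w\bar I_1=v/(\alpha\sigma^2)$. The third uses \eqref{eq:base} and $\alpha(A-\int w)=\beta$. By \eqref{eq:base} and \eqref{eq:gauss}, the two terms of \eqref{eq:utility} have a common factor:
\begin{equation}
-\bar J_1(I,C)=\bar\eta\,\e^{\beta c(I)}\left[\frac1\alpha\e^{\alpha\int wu}+\frac1\beta\int w\,\e^{-\beta u}\right].
\label{eq:factor}
\end{equation}

\medskip\noindent\textbf{Consumption:}\quad
We have $\e^y\geqslant1+y$, with equality only at $y=0$. So the bracket in \eqref{eq:factor} is at least
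\begin{equation}
\frac1\alpha\left(1+\alpha\int wu\right)+\frac1\beta\int w(1-\beta u)=\frac A\beta,
\label{eq:bracket}
\end{equation}
with equality exactly when $u=0$. For each $I$, the unique best consumption is therefore $\bar C_1-c(I)$, as in \eqref{eq:Cstar}. It remains to minimize
\[
G(I)=\frac A\beta\,\bar\eta\,\e^{\beta c(I)}+\theta D(I).
\]

\medskip\noindent\textbf{Investment:}\quad
For $\eta>0$, consider
\[
Q_\eta(I)=\eta Ac(I)+\theta D(I)
=\frac12\int\left[\eta\alpha\sigma^2w^2(I-\bar I_1)^2+\theta w^\rho(I-\bar I_2)^2\right].
\]
At each time, the integrand has its unique minimum at the weighted mean
\begin{equation}
I_\eta=\bar I_1+\frac{\theta\,(\bar I_2-\bar I_1)}{\eta\alpha\sigma^2w^{2-\rho}+\theta}.
\label{eq:mean}
\end{equation}
This is the right side of \eqref{eq:Istar}, because $\alpha_1\bar I_1=\alpha_2\bar I_2$. By \eqref{eq:gauss} with $u=0$, the system \eqref{eq:Istar}--\eqref{eq:eta} thus amounts to the scalar equation
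\begin{equation}
\eta=\bar\eta\,\e^{\beta c(I_\eta)}.
\label{eq:scalar}
\end{equation}
By \eqref{eq:mean}, its right side is positive, continuous and nonincreasing in $\eta>0$, so there is exactly one root. For this root, $\e^y\geqslant1+y$ gives
\[
G(I)-G(I_\eta)=\frac{\eta A}{\beta}\left(\e^{\beta[c(I)-c(I_\eta)]}-1\right)+\theta[D(I)-D(I_\eta)]
\geqslant Q_\eta(I)-Q_\eta(I_\eta),
\]
which is positive unless $I=I_\eta$.
\end{proof}

\subsection{Analysis of the Statement and Its Assumptions}
\label{sec:scope}
We now compare our statements with those in \cite{wz25}. Nothing in this subsection is needed for the proof.

\medskip\noindent\textbf{The Consumption Constants:}\quad
Equations (11), (14) and (17) of \cite{wz25} contain $-rT+(\ln\gamma_i)/\alpha_i$ where \eqref{eq:kbar} has $(\ln\gamma_i-rT)/\alpha_i$. This is an algebraic slip in passing from (24) to (25) there: equations (22) and (24) of that paper yield our constant. The formulas otherwise agree.

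For a direct check, take $v=0$, $\rho=1$, $\alpha_1=\beta_1=2$, $\gamma_1=\e^{rT}$ and $x_1\e^{rT}=A_1$. The decisions $I=0$ and $C=1$ give $X_1(T)=1$. The marginal utility of consumption at time $t$ and its marginal cost in fund utility both equal $\e^{r(T-t)-2}$, so these decisions are optimal by concavity. Formula \eqref{eq:kbar} gives $\bar k_1=1$, whereas the printed formula gives $1-rT/(2A_1)$.

\medskip\noindent\textbf{Positive Consumption:}\quad
The work in \cite{wz25} assumes that consumption is positive, but does not impose this as a constraint in its derivation. Whenever $C_1^*$ is positive, Theorem~\ref{thm:follower} shows in particular that $(I_1^*,C_1^*)$ is the unique optimum among decisions with positive consumption. Since $C_1^*$ is affine, it suffices to check $t=0$ and $t=T$. If $C_1^*$ is negative somewhere, the formula is infeasible for the constrained problem and cannot describe its solution. The same remarks apply to $\bar C_i$.

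\medskip\noindent\textbf{Deterministic Decisions:}\quad
This restriction is implicit in \cite{wz25}. There, the consumption utility and the average deviation carry no expectation, and the functional (19) that is maximized uses the Gaussian formula in the first line of \eqref{eq:gauss}.

For $v\neq0$, the restriction cannot be removed. Suppose that adapted decisions are allowed and that all terms are taken in expectation. Let $\xi$ be the sign of the nondegenerate centered Gaussian variable $M=\sigma\int_0^{T/2}wI_1^*\,\dif B$, and add $\varepsilon\xi$ to $C_1^*$ on $(T/2,T]$. Since $\E\xi=0$, the derivative of the objective at $\varepsilon=0$ is
\[
-\E\big[\xi\,\e^{-\alpha_1X_1^*(T)}\big]\int_{T/2}^Tw(t)\,\dif t,
\]
where $X_1^*$ is the unperturbed fund. This is positive, because $X_1^*(T)-M$ is independent of $M$ and $\E[\xi\e^{-\alpha_1M}]=-\E\sinh(\alpha_1|M|)<0$. Thus $(I_1^*,C_1^*)$ is not optimal in the larger class.

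\section{The Crowding-Out Effect}
\label{sec:crowding}

\subsection{The Crowding-Out Consumption}
The \textit{crowding-out consumption} is the constant $\mathscr{C}=\bar C_1(t)-C_1^*(t)$. The next theorem contains \cite[Theorem~3]{wz25} exactly as printed, since the corrected term cancels in this difference.

\begin{theorem}\label{thm:crowding}
For every deterministic $I\in L^2(\T)$, the unique maximizer of $J(I,\cdot)$ over deterministic consumption decisions in $L^1(\T)$ is $\bar C_1-c(I)$, with $c$ as in \eqref{eq:c}. In particular,
\begin{equation}
\mathscr{C}=\frac{\alpha_1\sigma^2}{2}\left(\frac{\beta_1}{\alpha_1}+\frac{\e^{rT}-1}{r}\right)^{-1}\int_\T\e^{2r(T-t)}[I_1^*(t)-\bar I_1(t)]^2\dif t\geqslant0.
\label{eq:crowding}
\end{equation}
Moreover, $\mathscr{C}>0$ if and only if $\theta>0$, $v\neq0$ and $\alpha_1\neq\alpha_2$.
\end{theorem}

\begin{proof}
The first claim was proved in \eqref{eq:factor} and \eqref{eq:bracket}, and it gives $\mathscr{C}=c(I_1^*)$. By \eqref{eq:mean}, this vanishes exactly when $\theta(\bar I_2-\bar I_1)=0$.
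\end{proof}

The first claim does not use the form of $D$. Hence \eqref{eq:crowding} holds at any optimum of the deterministic problem in which $\theta D$ is replaced by another finite penalty that depends on investment alone.

\subsection{The Influence of the Herd Coefficient}
Put
\[
\tilde{\mathscr{C}}=c(\bar I_2)=\left(\frac{\alpha_1}{\alpha_2}-1\right)^2\frac{v^2T}{2\alpha_1\sigma^2A_1}.
\]
Inserting \eqref{eq:mean} and \eqref{eq:scalar} into \eqref{eq:crowding} gives
\[
\mathscr{C}=\frac{\tilde{\mathscr{C}}}{T}\int_\T\left[\frac{\theta}{\bar\eta\,\e^{\beta_1\mathscr{C}}\alpha_1\sigma^2w(t)^{2-\rho}+\theta}\right]^2\dif t.
\]
The right side is nonincreasing in $\mathscr{C}$, nondecreasing in $\theta$, and at most $\tilde{\mathscr{C}}$. Therefore $\mathscr{C}$ is nondecreasing in $\theta$ and lies in $[0,\tilde{\mathscr{C}}]$. A similar comparison is used in \cite[Theorem~6]{wz24} for the problem without consumption. Since $\mathscr{C}$ is bounded, the integrand tends uniformly to $1$ as $\theta\to\infty$. Hence $\mathscr{C}\to\tilde{\mathscr{C}}$, which recovers equation (28) of \cite{wz25}.

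\section{Conclusion}
\label{sec:conclusion}
For deterministic decisions, we have proved the three theorems of \cite{wz25}, with one term corrected, from the factorization \eqref{eq:factor} and the inequality $\e^y\geqslant1+y$. The argument gives existence, uniqueness and global optimality together. It also explains why herding lowers consumption by a constant. Departing from the rational portfolio costs $A_1c(I)$ in the certainty equivalent of the terminal fund. Cutting consumption by $c(I)$ at all times spreads this cost so that the expected marginal utility of the fund and the marginal utilities of consumption all rise by the same factor.

\end{document}
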